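# LOWER BOUNDS FOR SOLVING $AXB=C$ WITH SET CONSTRAINTS BY MATRIX OPERATIONS AND MIRROR STEPS

Claude

*Autonomous unpublished manuscript*

We study the least squares problem for $AXB=C$ when $X$ is constrained to the nonnegative orthant, the unit box or the simplex. We consider algorithms that obtain matrix products, inverses and spectral functions for free and do not use the labels of rows and columns. They pay only for rounds of entrywise operations, such as mirror steps with any separable divergence. Without the constraint, no round is needed. With it, the condition numbers $\kappa_A,\kappa_B$ of the two factors multiply: the best reduction of the primal-dual distance that $K$ rounds can guarantee in all dimensions is exactly $\big(\frac{\kappa_A\kappa_B-1}{\kappa_A\kappa_B+1}\big)^K$. If each round may also solve subproblems containing $B$ exactly, the same formula holds in a weighted distance with $\kappa_A$ in place of the product. No prescribed alternation between the two factors has a better linear rate than the better factor alone. Without conditioning assumptions, the optimal dimension-free objective error is of order $1/K^2$. The hard instances are explicit and can be placed on any multi-agent network.

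*Keywords:* matrix equation, set constraint, mirror descent, lower complexity bound, coherent algebra

*Classification:* 90C25, 65F45, 68Q17, 93A14

## 1. INTRODUCTION

Large linear matrix equations arise in control and data fitting, and several algorithms divide their solution among the agents of a network. Zeng et al. [24] gave continuous-time algorithms for the unconstrained equation $AXB=C$. Wang and Cheng [20] added set constraints and proposed a distributed stochastic mirror descent algorithm, DSMD. They stated $O(1/K)$ bounds for its objective error and constraint violation, with constants that do not involve the norm of $B$.

Two features of DSMD motivate this paper. The constraint is handled by a mirror step whose divergence can be chosen. Also, the substitution $Y=AX$ keeps $B$ inside an exactly solved subproblem, while $A$ enters only through products. We ask how much can be gained from a better divergence, a better preconditioner, or a different choice of the factor that is treated exactly.

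Fast centralized methods are known. Accelerated projected gradient has objective error $O(1/K^2)$ [2]. Giselsson and Boyd [7] found the linear rate of Peaceman–Rachford splitting [10] and proved that their estimate is tight within the Douglas–Rachford family.

Lower bounds for whole classes of methods go back to [11, 12]. They now cover affine constraints [13], networks [1, 17], networks with affine constraints [21, 22], and randomized solvers for $Ax=b$ [5, 18]. Exactly optimal methods are known for fixed-point oracles [14] and for composite first-order oracles [19]. These results restrict access to the data to an oracle, and so they do not answer our question. For dense square matrices, factorizing $A$ and $B$ costs about as much as one gradient, and the factorizations solve the unconstrained equation outright. A useful lower bound must survive them.

Our approach comes from algebraic combinatorics. Alternating closure under matrix products and entrywise products is the walk refinement of Lichter, Ponomarenko and Schweitzer [9]. They proved that it can take linearly many steps to stabilize, using the graphs of [4, 6]. Related closures are used to reduce linear and semidefinite programs [8, 15] and to study the expressiveness of neural solvers [16]. Those works concern the final closure or the time needed to reach it. Here we need the distance from the solution to each intermediate space, under given bounds on the two condition numbers.

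The contributions are as follows.

(a) For the algorithms of Definition 5, we determine the exact worst-case rate of entrywise rounds. It is governed by $\kappa_A\kappa_B$, whatever separable divergences and Kronecker preconditioners in the class are used. Matrices of order $O(K^2)$ attain the bound up to a constant factor.

(b) We determine the exact rates when one factor is treated exactly, as in DSMD. We also prove a lower bound for every prescribed mixture of the three kinds of rounds. Choosing the kinds adaptively can at most double the exponent of the best linear rate.

(c) For possibly singular $A$ and $B$, we prove an $\Omega(1/K^2)$ bound on the objective error. We deduce that, in this class, the $O(1/K)$ constraint violation stated in [20] cannot be improved by any guarantee that is independent of $B$ and of the dimensions.

The lower bounds are the new part. The matching upper bounds are those of [2, 7].

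Section 2 gives preliminaries. Section 3 describes the problem, the class of algorithms and an optimal member of it. The results are stated in Section 4 and illustrated in Section 5, and Section 6 concludes. The main proofs are in the Appendix.

## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The entrywise product is $\circ$, the all-ones matrix is $J$, and $[k]=\{1,\dots,k\}$.

### 2.1. Convex analysis

**Assumption 1.** The set $\mathcal X\subset\mathbb R^{p\times q}$ is the nonnegative orthant, the box $[0,1]^{p\times q}$, or the simplex $\{X\ge0:\langle J,X\rangle=1\}$.

**Definition 1.** A pair $(X,\Lambda)$ is *complementary* if $X\in\mathcal X$ and $\langle\Lambda,Z-X\rangle\ge0$ for all $Z\in\mathcal X$.

For example, $(X,0)$ is complementary for every $X\in\mathcal X$. Any two complementary pairs satisfy

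$$\langle X-X',\Lambda-\Lambda'\rangle\le0.\tag{1}$$

### 2.2. Matrix algebras

**Definition 2.**

(a) A *Hadamard space* is a linear space of matrices that contains $J$ and is closed under $\circ$.

(b) A *coherent algebra* is a Hadamard space of square matrices that contains $I$ and is closed under transposition and matrix multiplication.

(c) A *state* is a triple $(\mathcal L,\mathcal M,\mathcal R)$. Here $\mathcal L\subset\mathbb R^{p\times p}$ and $\mathcal R\subset\mathbb R^{q\times q}$ are coherent algebras, and $\mathcal M\subset\mathbb R^{p\times q}$ is a linear space with

$$\mathcal L\mathcal M\mathcal R\subset\mathcal M,\qquad \mathcal M\mathcal M^\top\subset\mathcal L,\qquad \mathcal M^\top\mathcal M\subset\mathcal R.$$

Intersections of states are states, so any three sets of matrices of these sizes generate a smallest state.

**Remark 3.** A Hadamard space consists of all matrices that are constant on the parts of some partition of the positions. It therefore contains every entrywise function of its members, continuous or not.

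In a state, $\mathcal L$ and $\mathcal R$ contain all spectral functions of their symmetric members, because these are polynomials in the matrix. Hence $\mathcal M$ contains the polar factors and transposed pseudoinverses of its members. It also contains the solution of every nonsingular equation $\sum_iL_iXR_i=G$ with $L_i\in\mathcal L$, $R_i\in\mathcal R$ and $G\in\mathcal M$.

The next lemma shows that exact mirror steps stay in a Hadamard space. It uses the averaging argument of [8, 15].

**Lemma 4.** Let $\mathcal V$ be a Hadamard space and let $G,Z\in\mathcal V$. Let $\mathcal D$ be a self-adjoint positive semidefinite operator with $\mathcal D\mathcal V\subset\mathcal V$, and let $\psi(\cdot,z)$ be convex for each $z$. If

$$\tfrac12\langle X,\mathcal DX\rangle+\langle G,X\rangle+\sum_{i,j}\psi(X_{ij},Z_{ij})\tag{2}$$

has a unique minimizer over $\mathcal X$, or over $\mathbb R^{p\times q}$, then that minimizer lies in $\mathcal V$.

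*Proof.* The orthogonal projection onto $\mathcal V$ averages the entries within each part of the partition. It preserves $\mathcal X$ and the linear term. By Jensen's inequality it does not increase the last term. It commutes with $\mathcal D$, so it does not increase the first term. It therefore fixes the unique minimizer. □

## 3. PROBLEM DESCRIPTION AND ALGORITHM DESIGN

### 3.1. Problem description

For $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$ and $C\in\mathbb R^{m\times r}$, consider

$$\min_{X\in\mathcal X}\ f(X)=\tfrac12\|AXB-C\|^2.\tag{3}$$

Assumption 1 is in force throughout. Let $X^*$ be a solution, and put $f^*=f(X^*)$ and $\Lambda^*=\nabla f(X^*)$. The pair $(X^*,\Lambda^*)$ is complementary. The Hessian of $f$ is the operator $\mathcal HX=A^\top AXBB^\top$.

The results on linear rates use the following assumption.

**Assumption 2.** The eigenvalues of $A^\top A$ lie in $[\kappa_A^{-1},\kappa_A]$, and those of $BB^\top$ lie in $[\kappa_B^{-1},\kappa_B]$.

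Up to a rescaling of the data, this says that $A$ and $B^\top$ have full column rank, with ratios of extreme singular values at most $\kappa_A$ and $\kappa_B$.

**Definition 5.** A *schedule* is a sequence $\tau_1,\dots,\tau_K$ of types from $\{\mathrm{ent},\mathrm{row},\mathrm{col}\}$. Given a complementary starting pair $(X^0,\Lambda^0)$, let $(\mathcal L_0,\mathcal M_0,\mathcal R_0)$ be the smallest state with

$$A^\top A\in\mathcal L_0,\qquad A^\top CB^\top,\ X^0,\ \Lambda^0,\ J\in\mathcal M_0,\qquad BB^\top\in\mathcal R_0.$$

For $k\in[K]$, let $\mathcal V_k$ be the smallest Hadamard space that contains $\mathcal M_{k-1}$ and satisfies

- no further condition, if $\tau_k=\mathrm{ent}$;
- $\mathcal V_k\mathcal R_{k-1}\subset\mathcal V_k$, if $\tau_k=\mathrm{row}$;
- $\mathcal L_{k-1}\mathcal V_k\subset\mathcal V_k$, if $\tau_k=\mathrm{col}$.

Let $(\mathcal L_k,\mathcal M_k,\mathcal R_k)$ be the smallest state containing $(\mathcal L_{k-1},\mathcal V_k,\mathcal R_{k-1})$. An algorithm *uses $K$ rounds with this schedule* if its output lies in $\mathcal V_K$.

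Between rounds, an algorithm may perform any number of the matrix operations of Remark 3. Memory is unlimited, and scalar coefficients may be random or depend on the data in any way.

By Lemma 4, an entrywise round allows any number of mirror steps with separable Bregman divergences. A row round also allows exact minimization of (2) with $\mathcal DX=XR$, where $R$ is $BB^\top$ or any other positive semidefinite member of $\mathcal R_{k-1}$. A column round does the same on the left.

The definition excludes operations that depend on the labels of rows and columns, such as triangular factorizations and random sketches. It also excludes direct work on the $pq\times pq$ Kronecker matrix. Theorem 12 permits a limited use of labels.

**Remark 6.** Our instances can be placed on any network of $n$ agents. In the notation of [20], give agent $i$ the blocks

$$A_{vi}=A/\sqrt n,\qquad B_{li}=B/\sqrt n,\qquad C_{li}=\mathbf 1_n\otimes C/n.$$

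The assembled problem has the same objective $f$. In our instances $A$ and $B$ are symmetric positive semidefinite and $C$ is a multiple of $ACB$. Hence $A\in\mathcal L_0$, $B\in\mathcal R_0$ and $C\in\mathcal M_0$.

Run DSMD on these data without noise, from initial blocks in $\mathcal M_0$, with separable divergences that are convex in the updated variable. Its extrapolation, multiplier and communication steps are free operations. Its two minimizations have the form (2), block by block, with $\mathcal D=0$ and $\mathcal DY=YBB^\top/n$. The new $X$ enters the second minimization only as an additive constant. One iteration of DSMD is therefore one row round.

### 3.2. Algorithm design

To each type we attach an operator and a number:

| $\tau$ | ent | row | col |
|---|---|---|---|
| $\mathcal D_\tau X$ | $X$ | $XBB^\top$ | $A^\top AX$ |
| $\kappa_\tau$ | $\kappa_A\kappa_B$ | $\kappa_A$ | $\kappa_B$ |

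Under Assumption 2, define

$$\rho_\tau=\frac{\kappa_\tau-1}{\kappa_\tau+1},\qquad d_\tau(X,\Lambda)^2=\langle X-X^*,\mathcal D_\tau(X-X^*)\rangle+\langle\Lambda-\Lambda^*,\mathcal D_\tau^{-1}(\Lambda-\Lambda^*)\rangle.$$

Thus $d_{\rm ent}$ is the Euclidean primal-dual distance. The following known method will turn out to be optimal.

---

**Algorithm PR** Peaceman–Rachford splitting [7, 10] in the metric $\mathcal D=\mathcal D_\tau$

1. Start from a complementary pair $(X^0,\Lambda^0)$ and set $k=0$.
2. Solve $(\mathcal H+\mathcal D)Y^k=A^\top CB^\top+\mathcal DX^k+\Lambda^k$, and put $Z^k=Y^k-\mathcal D^{-1}\nabla f(Y^k)$.
3. Put $X^{k+1}=\arg\min_{X\in\mathcal X}\langle X-Z^k,\mathcal D(X-Z^k)\rangle$ and $\Lambda^{k+1}=\mathcal D(X^{k+1}-Z^k)$.
4. Increase $k$ by one and return to Step 2.

---

Two comments are in order.

(a) Step 2 is free by Remark 3, and Step 3 takes one round of type $\tau$ by Lemma 4.

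(b) The optimality condition of Step 3 says that $(X^{k+1},\Lambda^{k+1})$ is again complementary.

## 4. MAIN RESULTS

We begin with the upper bound. It is a primal-dual form of [7, Theorem 2 and Proposition 3], and a short proof is included in the Appendix.

**Lemma 7.** Under Assumption 2, Algorithm PR satisfies $d_\tau(X^K,\Lambda^K)\le\rho_\tau^K\,d_\tau(X^0,\Lambda^0)$.

Our main result is a lower bound for every schedule.

**Theorem 8.** Let $\kappa_A,\kappa_B\ge1$, and let $T>K\ge1$ be integers. Fix a schedule $\tau_1,\dots,\tau_K$ and put $\bar\rho=\prod_{k=1}^K\rho_{\tau_k}$. There are square matrices $A,B,C$ of order at most $16(T+1)^2$ satisfying Assumption 2, and a complementary starting pair, such that all $X,\Lambda\in\mathcal V_K$ satisfy

$$\|X-X^*\|\ge\sqrt{1-\tfrac KT}\;\bar\rho\,\|X^0-X^*\|,\qquad \|\Lambda-\Lambda^*\|\ge\sqrt{1-\tfrac KT}\;\bar\rho\,\|\Lambda^0-\Lambda^*\|.\tag{4}$$

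If in addition $X\in\mathcal X$, then

$$f(X)-f^*\ge\tfrac12\,\bar\rho^{\,2}\,\big(f(X^0)-f^*\big).\tag{5}$$

Moreover, $\|X^0-X^*\|=\|X^*\|/\sqrt2>0$.

For $T=2K$ this gives $\|X-X^*\|\ge\frac12\bar\rho\|X^*\|$. That bound also applies to algorithms started at $0$ or at the uniform matrix, since both lie in $\mathcal M_0$.

**Corollary 9.** Let all $K$ rounds have the same type $\tau$. Then

$$\sup\ \min_{X,\Lambda\in\mathcal V_K}\frac{d_\tau(X,\Lambda)}{d_\tau(X^0,\Lambda^0)}=\rho_\tau^K.$$

The supremum is over all dimensions, all data satisfying Assumption 2, and all complementary starting pairs other than $(X^*,\Lambda^*)$.

*Proof.* Lemma 7 gives the upper bound. The instance constructed for Theorem 8 has $B=I$ when all rounds are row rounds, and $A=I$ when all are column rounds. So $d_\tau=d_{\rm ent}$ on that instance in all three cases. Let $T\to\infty$ in (4). □

Reducing $d_{\rm ent}$ by a factor $\epsilon$ thus takes about $\frac12\kappa_A\kappa_B\ln(1/\epsilon)$ entrywise rounds when $\kappa_A\kappa_B$ is large. In contrast, the unconstrained solution already lies in $\mathcal M_0$.

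The three distances are equivalent up to factors that depend only on $\kappa_A$ and $\kappa_B$. Every schedule has $\bar\rho\ge\min\{\rho_{\rm row},\rho_{\rm col}\}^K$. The best linear rate over prescribed schedules is therefore $\min\{\rho_{\rm row},\rho_{\rm col}\}$. It is attained by always keeping the worse conditioned factor inside the subproblem.

We now drop Assumption 2.

**Theorem 10.** Fix a schedule of length $K$, and let $X^0$ be the point of $\mathcal X$ of least norm and $\Lambda^0=0$. There are nonzero orthogonal projectors $A,B$ of order at most $16(K+2)^2$ and a nonzero $X^*\in\mathcal X$ such that, for $C=AX^*B$,

$$\|AXB-C\|\ge\frac{\|X^*\|}{4(K+1)}\qquad\text{for all }X\in\mathcal V_K\cap\mathcal X.\tag{6}$$

By [2, Theorem 4.4], $K$ steps of accelerated projected gradient give

$$f(X^K)-f^*\le\frac{2\|A\|_2^2\|B\|_2^2\|X^0-X^*\|^2}{(K+1)^2}.$$

Each step is one entrywise round, and here $\|X^0-X^*\|\le\|X^*\|$. So (6) is sharp up to a factor $64$ in the objective. In this regime, exact one-sided subproblems do not improve the order of convergence.

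The next corollary concerns guarantees of the form stated in [20].

**Corollary 11.** Let $\mathcal X$ be the orthant, and consider an algorithm that starts at zero and uses $K$ rounds with a prescribed schedule. Suppose that it returns $X\in\mathcal X$ and a matrix $Y$ with

$$\|YB-C\|\le\beta_K,\qquad\|AX-Y\|\le\epsilon_K$$

whenever $\|A\|_2\le1$ and $AXB=C$ has a solution in $\mathcal X$ of norm at most one. If $\beta_K$ and $\epsilon_K$ are independent of the data and the dimensions, then $\epsilon_K\ge1/(4K+4)$.

*Proof.* Scale the instance of Theorem 10 so that $\|X^*\|=1$, and replace $(B,C)$ by $(tB,tC)$ with $t>0$. The spaces $\mathcal V_k$ do not change. By (6) and the triangle inequality, $t/(4K+4)\le t\epsilon_K+\beta_K$. Let $t\to\infty$. □

Finally, we relax two restrictions on the algorithms.

**Theorem 12.**

(a) Take the instances of Theorems 8 and 10 for the schedule $(\mathrm{row},\mathrm{col},\dots,\mathrm{row},\mathrm{col})$ of length $2K$. The lower bounds stated for them hold on $\mathcal V_K$ for every schedule of length $K$. They therefore hold when the $K$ types are chosen adaptively or at random.

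(b) Suppose that an algorithm may also select up to $s$ row or column indices during its run, by any rule, and add the matrices $e_ie_i^\top$ to $\mathcal L_k$ or $\mathcal R_k$. For every integer $M>s$, Theorems 8 and 10 remain true with the order of the matrices multiplied by $M$. The right sides of (4) and (6) are multiplied by $\sqrt{1-s/M}$, and that of (5) by $1-s/M$.

In part (a), $\bar\rho=(\rho_{\rm row}\rho_{\rm col})^K\ge\min\{\rho_{\rm row},\rho_{\rm col}\}^{2K}$. Part (b) covers the selection of pivots, coordinates or vertices of the simplex, provided that their number does not grow with the dimension.

## 5. EXAMPLE

Let $\kappa_A=10$ and $\kappa_B=100$. Corollary 9 gives the exact number of rounds needed to guarantee a reduction of $d_\tau$ by the factor $10^{-6}$ in all dimensions.

| Subproblem solved in a round | $\rho_\tau$ | Rounds |
|---|---|---|
| constraint alone | $999/1001$ | 6908 |
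| constraint together with $A$ | $99/101$ | 691 |
| constraint together with $B$ | $9/11$ | 69 |

These values come from the formula $\lceil\ln10^6/\ln(1/\rho_\tau)\rceil$. They count rounds rather than arithmetic operations, and a one-sided round is in general the more expensive kind.

## 6. CONCLUSION

For algorithms built from matrix operations and mirror steps as in Definition 5, a simple set constraint makes the condition numbers in $AXB=C$ multiply. Treating one factor exactly removes that factor from the rate, and no prescribed alternation does better than the better of the two choices.

Two questions remain open. The optimal rate for adaptive schedules is located only between $\rho_{\rm row}\rho_{\rm col}$ and $\min\{\rho_{\rm row},\rho_{\rm col}\}$. We also do not know whether the product rate can be forced by matrices of order $o(K^2)$.

## APPENDIX

### Proof of Lemma 7

Put $\xi^k=X^k-X^*$, $\eta^k=\mathcal D^{-1}(\Lambda^k-\Lambda^*)$ and $\mathcal G=\mathcal D^{-1}\mathcal H$. Write $\|X\|_{\mathcal D}^2=\langle X,\mathcal DX\rangle$. Since $\Lambda^*=\mathcal HX^*-A^\top CB^\top$, Steps 2 and 3 give

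$$Y^k-X^*=(I+\mathcal G)^{-1}(\xi^k+\eta^k),\qquad \xi^{k+1}-\eta^{k+1}=(I-\mathcal G)(Y^k-X^*).$$

The operator $\mathcal G$ is self-adjoint for the $\mathcal D$-inner product, with spectrum in $[\kappa_\tau^{-1},\kappa_\tau]$. Hence $(I-\mathcal G)(I+\mathcal G)^{-1}$ has norm at most $\rho_\tau$. By (1), $\langle\xi^k,\mathcal D\eta^k\rangle\le0$ for every $k$. Therefore

$$\|\xi^{k+1}\|_{\mathcal D}^2+\|\eta^{k+1}\|_{\mathcal D}^2\le\|\xi^{k+1}-\eta^{k+1}\|_{\mathcal D}^2\le\rho_\tau^2\|\xi^k+\eta^k\|_{\mathcal D}^2\le\rho_\tau^2\big(\|\xi^k\|_{\mathcal D}^2+\|\eta^k\|_{\mathcal D}^2\big).$$

The left side is $d_\tau(X^{k+1},\Lambda^{k+1})^2$, and the right side is $\rho_\tau^2d_\tau(X^k,\Lambda^k)^2$. □

### Construction of the chain

As in [1, 12], we hide the solution along a chain of orthogonal directions. Our chain must withstand arbitrary products of computed matrices, and $A$ and $B$ must be able to act on the same link. We obtain both properties from a finite form of the Zak basis [23]. Index sets that are closed under addition in each coordinate separately, as used below, also appear in [3].

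Fix $T\ge2$, and let $d$ be the least integer with $2^d\ge T+2$. Let $\Gamma$ be the additive group $\mathbb F_2\times\mathbb F_{2^d}$, identified with $\mathbb F_2^{d+1}$ and equipped with the dot product. Its size is $N=2^{d+1}\le4(T+1)$.

For a primitive element $\theta$ of $\mathbb F_{2^d}$, put

$$g_j=(1,\theta^j)\quad(0\le j\le T),\qquad \delta_j=g_{j-1}+g_j=\big(0,\theta^{j-1}(1+\theta)\big)\quad(1\le j\le T).$$

The order of $\theta$ is at least $T+1$. Hence the elements $0,g_0,\dots,g_T,\delta_1,\dots,\delta_T$ are pairwise distinct.

For $a,b\in\Gamma$, define a matrix of order $N^2$, indexed by $\Gamma\times\Gamma$, by

$$E(a,b)_{(y,z),(y',z')}=\begin{cases}N^{-1}(-1)^{b\cdot(z+z')},&y+y'=a,\\0,&\text{otherwise.}\end{cases}$$

We call $b$ its *frequency*. Orthogonality of characters gives

$$\begin{aligned}E(a,b)E(a',b')&=\mathbf 1_{b=b'}\,E(a+a',b),\\ E(a,b)\circ E(a',b')&=\mathbf 1_{a=a'}\,N^{-1}E(a,b+b'),\\ \langle E(a,b),E(a',b')\rangle&=N\,\mathbf 1_{a=a'}\mathbf 1_{b=b'}.\end{aligned}\tag{7}$$

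Also $I=\sum_bE(0,b)$ and $J=N\sum_aE(a,0)$. These matrices are symmetric and commute, so on their span left and right multiplication agree.

For $j\in[T]$, define

$$O_j=E(g_j,0),\quad S_j=E(g_j,\delta_j),\quad U_j=E(g_j,g_{j-1}),\quad V_j=E(g_j,g_j),\quad P_j=E(0,g_j).$$

The first four matrices have a common support, which we call *cell $j$*. Different cells are disjoint. On cell $j$, the entries of $O_j,S_j,U_j,V_j$ are

$$\frac1N,\quad\frac{\sigma\sigma'}N,\quad\frac{\sigma}N,\quad\frac{\sigma'}N,\qquad\text{where }\sigma=(-1)^{g_{j-1}\cdot(z+z')},\ \ \sigma'=(-1)^{g_j\cdot(z+z')}.\tag{8}$$

All four sign pairs $(\sigma,\sigma')$ occur, because $g_{j-1}$ and $g_j$ are linearly independent over $\mathbb F_2$.

For $j\in[T-1]$, define the *link* $W_j=E(\delta_{j+1},g_j)$, and put $Q_j^\pm=\frac12(P_j\pm W_j)$. By (7),

$$W_jV_j=U_{j+1},\qquad W_jU_{j+1}=V_j,\qquad V_jU_{j+1}=W_j,\qquad W_j^2=P_j.\tag{9}$$

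The matrices $Q_j^\pm$ and $P_T$ are orthogonal projectors with mutually orthogonal ranges.

The chain is $U_1,V_1,U_2,V_2,\dots$. An entrywise product with $S_j$ leads from $U_j$ to $V_j$, and a matrix product with $W_j$ leads from $V_j$ to $U_{j+1}$. The next two lemmas show that no faster route exists.

For $F\subset[T-1]$ and $0\le k\le T-1$, let

$$\begin{aligned}\mathcal A(F)&=\operatorname{span}\big(\{E(a,0),E(0,b):a,b\in\Gamma\}\cup\{W_j:j\in F\}\big),\\ \mathcal U_k&=\operatorname{span}\big(\{E(a,0):a\in\Gamma\}\cup\{S_j:j\in[T]\}\cup\{U_j,V_j:j\in[k]\}\big),\\ \mathcal U_k^+&=\mathcal U_k+\mathbb R\,U_{k+1}.\end{aligned}$$

**Lemma 13.**

(a) $\mathcal A(F)$ is a coherent algebra, and $\mathcal U_k$ is a Hadamard space.

(b) $\mathcal A(F)\,\mathcal U_k^+\subset\mathcal U_k^+$ and $\mathcal U_k^+\mathcal U_k^+\subset\mathcal A([k])$.

(c) If $k\notin F$, then $\mathcal A(F)\,\mathcal U_k\subset\mathcal U_k$.

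*Proof.* By (7), a span of matrices $E(a,b)$ is closed under $\circ$ if, for each $a$, the frequencies that occur with $a$ form a subgroup of $\Gamma$.

For $\mathcal A(F)$, this set is $\Gamma$ when $a=0$, and it is $\{0,g_j\}$ when $a=\delta_{j+1}$ with $j\in F$. Otherwise it is $\{0\}$.

For $\mathcal U_k$, it is $\{0,\delta_j,g_{j-1},g_j\}$ when $a=g_j$ with $j\in[k]$, and it is $\{0,\delta_j\}$ when $a=g_j$ with $j>k$. Otherwise it is $\{0\}$.

All these sets are subgroups. Both spaces contain $J$, and $\mathcal A(F)$ contains $I$.

A matrix product of two generators vanishes unless their frequencies agree. The generators of each frequency are as follows.

| Frequency $b$ | In $\mathcal A(F)$ | In $\mathcal U_k^+$ |
|---|---|---|
| $0$ | all $E(a,0)$ | all $E(a,0)$ |
| $\delta_j$ | $E(0,b)$ | $S_j$ |
| $g_0$ | $E(0,b)$ | $U_1$ |
| $g_j$, $1\le j\le k$ | $P_j$, and $W_j$ if $j\in F$ | $V_j,\ U_{j+1}$ |
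| $g_j$, $j>k$ | $P_j$, and $W_j$ if $j\in F$ | none |
| any other | $E(0,b)$ | none |

The matrix $E(0,b)$ acts as the identity on generators of frequency $b$, and $E(a,b)^2=E(0,b)$. Together with (9), the table shows that $\mathcal A(F)$ is an algebra and proves (b).

Among products of a generator of $\mathcal A(F)$ with a generator of $\mathcal U_k$, only $W_kV_k$ gives $U_{k+1}$. This proves (c). □

**Lemma 14.** Let $I_A,I_B\subset[T-1]$. Suppose that $A\in\mathcal A(I_A)$, $B\in\mathcal A(I_B)$ and $C,X^0,\Lambda^0\in\mathcal U_0^+$.

(a) Let $T>K$. Suppose that $k\notin I_B$ whenever $\tau_k=\mathrm{row}$, and $k\notin I_A$ whenever $\tau_k=\mathrm{col}$. Then $\mathcal V_K\subset\mathcal U_K$.

(b) Let $T>2K$. Suppose that $I_A$ contains only odd numbers and $I_B$ only even numbers. Then $\mathcal V_K\subset\mathcal U_{2K}$ for every schedule.

*Proof.* By Lemma 13(a) and (b), the triples

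$$\Sigma_k=\big(\mathcal A(I_A\cup[k]),\ \mathcal U_k^+,\ \mathcal A(I_B\cup[k])\big),\qquad 0\le k\le T-1,$$

form an increasing sequence of states. The initial state is contained in $\Sigma_0$.

(a) Suppose that the state before round $k$ is contained in $\Sigma_{k-1}$. The Hadamard space $\mathcal U_k$ contains $\mathcal U_{k-1}^+$, and hence $\mathcal M_{k-1}$.

If $\tau_k=\mathrm{row}$, then $k\notin I_B\cup[k-1]$, so Lemma 13(c) gives $\mathcal U_k\mathcal R_{k-1}\subset\mathcal U_k$. If $\tau_k=\mathrm{col}$, the same argument gives $\mathcal L_{k-1}\mathcal U_k\subset\mathcal U_k$.

In all three cases, minimality gives $\mathcal V_k\subset\mathcal U_k$. The next state is then contained in $\Sigma_k$, and the claim follows by induction.

(b) Suppose that the state before a round is contained in $\Sigma_\ell$, where $\ell+2\le T-1$. Each of the sets $I_A\cup[\ell]$ and $I_B\cup[\ell]$ omits one of $\ell+1$ and $\ell+2$. By the argument of (a), the space produced by the round lies in $\mathcal U_{\ell+1}$ or in $\mathcal U_{\ell+2}$. In either case it lies in $\mathcal U_{\ell+2}$, and the next state is contained in $\Sigma_{\ell+2}$. Induction completes the proof. □

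In the next two proofs, extend the given schedule periodically by $\tau_{j+K}=\tau_j$, and set

$$I_A=\{j\in[T-1]:\tau_j\ne\mathrm{col}\},\qquad I_B=\{j\in[T-1]:\tau_j\ne\mathrm{row}\}.\tag{10}$$

These sets satisfy the condition of Lemma 14(a), and their union is $[T-1]$.

### Proof of Theorem 8

*The instance.* Define

$$\begin{aligned}A&=I+\sum_{j\in I_A}\Big[(\kappa_A^{-1/2}-1)Q_j^++(\kappa_A^{1/2}-1)Q_j^-\Big],\\ B&=I+\sum_{j\in I_B}\Big[(\kappa_B^{-1/2}-1)Q_j^++(\kappa_B^{1/2}-1)Q_j^-\Big].\end{aligned}$$

These matrices are symmetric positive definite and satisfy Assumption 2. They belong to $\mathcal A(I_A)$ and $\mathcal A(I_B)$, respectively.

Both act as the identity on every $O_j$ and $S_j$, and on $U_1$ and $V_T$, because the frequencies of these matrices differ from $g_1,\dots,g_{T-1}$. By (9) and (10), the Hessian $\mathcal HX=A^2XB^2$ satisfies, for $j\in[T-1]$,

$$\mathcal H(V_j+U_{j+1})=\kappa_{\tau_j}^{-1}(V_j+U_{j+1}),\qquad \mathcal H(V_j-U_{j+1})=\kappa_{\tau_j}(V_j-U_{j+1}).\tag{11}$$

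For $\tau_j=\mathrm{ent}$ both factors act on link $j$, and this is where the product $\kappa_A\kappa_B$ arises.

Let $x_{j+1}=\rho_{\tau_j}x_j$, with $x_1>0$ chosen so that $N^2\sum_{j=1}^Tx_j=1$. Then $x_j+x_{j+1}=\kappa_{\tau_j}(x_j-x_{j+1})$, and (11) gives

$$\mathcal H(x_jV_j+x_{j+1}U_{j+1})=x_jV_j-x_{j+1}U_{j+1}.\tag{12}$$

With all sums over $j\in[T]$, put

$$\begin{aligned}X^*&=\sum x_j(O_j+S_j+U_j+V_j),&\qquad X^0&=\sum x_j(O_j+S_j),\\ \Lambda^*&=\sum x_j(O_j-S_j-U_j+V_j),&\qquad \Lambda^0&=\sum x_j(O_j-S_j),\end{aligned}$$

$$C=2x_1U_1+2\sum x_jS_j.$$

*Optimality.* By (8), the entries of $X^*$ and $\Lambda^*$ on cell $j$ are

$$x_j(1+\sigma)(1+\sigma')/N\qquad\text{and}\qquad x_j(1-\sigma)(1+\sigma')/N.$$

Those of $X^0$ and $\Lambda^0$ are $x_j(1+\sigma\sigma')/N$ and $x_j(1-\sigma\sigma')/N$. Thus all four matrices are nonnegative, and $X^*\circ\Lambda^*=X^0\circ\Lambda^0=X^0\circ\Lambda^*=0$.

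By (7), $\langle J,X^*\rangle=\langle J,X^0\rangle=N^2\sum x_j=1$. So $(X^*,\Lambda^*)$ and $(X^0,\Lambda^0)$ are complementary for each set in Assumption 1.

We have $ACB=C$. Grouping $V_j$ with $U_{j+1}$ and using (12), we obtain

$$\mathcal HX^*=\sum_{j=1}^Tx_j(O_j+S_j+V_j)+x_1U_1-\sum_{j=2}^Tx_jU_j=\Lambda^*+C.$$

Hence $\nabla f(X^*)=\Lambda^*$, and $X^*$ is the unique solution of (3).

*Distances.* Since $C,X^0,\Lambda^0\in\mathcal U_0^+$, Lemma 14(a) gives $\mathcal V_K\subset\mathcal U_K$. All $X,\Lambda\in\mathcal V_K$ are therefore orthogonal to $U_j$ and $V_j$ for $j>K$. By (7),

$$\min\big\{\|X-X^*\|^2,\ \|\Lambda-\Lambda^*\|^2\big\}\ge2N\sum_{j=K+1}^Tx_j^2,$$

$$\|X^0-X^*\|^2=\|\Lambda^0-\Lambda^*\|^2=\tfrac12\|X^*\|^2=2N\sum_{j=1}^Tx_j^2.$$

Periodicity gives $x_{j+K}=\bar\rho\,x_j$, and the sequence $x_j$ is nonnegative and nonincreasing. Hence

$$\sum_{j=K+1}^Tx_j^2=\bar\rho^{\,2}\sum_{j=1}^{T-K}x_j^2\ge\bar\rho^{\,2}\Big(1-\frac KT\Big)\sum_{j=1}^Tx_j^2.$$

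This proves (4) and the last assertion of the theorem.

*Objective values.* For every $X$,

$$f(X)-f^*=\langle\Lambda^*,X\rangle+\tfrac12\langle X-X^*,\mathcal H(X-X^*)\rangle.\tag{13}$$

For $0\le k<T$, put

$$Z_k=\sum_{j=k+1}^{T-1}(x_jV_j+x_{j+1}U_{j+1})+x_TV_T.$$

By (12),

$$\langle Z_k,\mathcal HZ_k\rangle=N\sum_{j=k+1}^{T-1}(x_j^2-x_{j+1}^2)+Nx_T^2=Nx_{k+1}^2.$$

We have $X^*-X^0=x_1U_1+Z_0$, where $\mathcal HU_1=U_1$ and $U_1\perp Z_0$. Since $\langle\Lambda^*,X^0\rangle=0$, (13) gives $f(X^0)-f^*=Nx_1^2$.

Now let $X\in\mathcal V_K\cap\mathcal X$. The span of $V_{K+1},\dots,V_T,U_{K+2},\dots,U_T$ is invariant under the positive definite operator $\mathcal H$, and it is orthogonal to $X$. The projection of $X^*-X$ onto this span is $Z_K$. Since $\langle\Lambda^*,X\rangle\ge0$, (13) yields

$$f(X)-f^*\ge\tfrac12\langle Z_K,\mathcal HZ_K\rangle=\tfrac12Nx_{K+1}^2=\tfrac12\bar\rho^{\,2}Nx_1^2.$$

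This is (5). □

### Proof of Theorem 10

Take $T=K+1$, and define

$$A=I-P_T-\sum_{j\in I_A}Q_j^+,\qquad B=I-\sum_{j\in I_B}Q_j^+,\qquad X^*=\sum_{j=1}^T(O_j+S_j+U_j+V_j).$$

By (8), $X^*\ge0$. We prove (6) for all nonnegative $X\in\mathcal V_K$. This claim is unchanged by positive scaling of $X^*$, so $X^*$ can afterwards be scaled into the simplex, and hence into $\mathcal X$.

The matrices $A$ and $B$ are orthogonal projectors, and so is the map $X\mapsto AXB$. This map fixes $U_1$, every $O_j$ and $S_j$, and every $V_j-U_{j+1}$. It annihilates $V_T$. Since $I_A\cup I_B=[T-1]$, it also annihilates every $V_j+U_{j+1}$. Therefore

$$C=AX^*B=U_1+\sum_{j=1}^T(O_j+S_j)\in\mathcal U_0^+.$$

The starting point is a multiple of $J$, so Lemma 14(a) gives $\mathcal V_K\subset\mathcal U_K$.

Let $X\in\mathcal U_K$ be nonnegative, and let $o_j,s_j,u_j,v_j$ be its coefficients on $O_j,S_j,U_j,V_j$. Then $u_{K+1}=0$. No other generator of $\mathcal U_K$ meets cell $j$. Evaluating $X$ at the sign pairs $(1,-1)$ and $(-1,1)$ in (8) gives $o_j-s_j\ge|u_j-v_j|$. Consequently,

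$$(o_j-1)^2+(s_j-1)^2\ge\tfrac12(o_j-s_j)^2\ge\tfrac12(u_j-v_j)^2.$$

Apply Bessel's inequality to $A(X-X^*)B$ and the orthogonal family consisting of $U_1$ and of $O_j$, $S_j$, $V_j-U_{j+1}$ for $j\in[K]$. Together with the last estimate, it gives

$$\frac1N\|AXB-C\|^2\ge(1-u_1)^2+\frac12\sum_{j=1}^K\Big[(u_j-v_j)^2+(v_j-u_{j+1})^2\Big].$$

The $2K+1$ differences on the right add up to $1-u_{K+1}=1$. By the Cauchy–Schwarz inequality, the right side is at least $1/(4K+1)$. Since $\|X^*\|^2=4N(K+1)$,

$$\|AXB-C\|^2\ge\frac{\|X^*\|^2}{4(K+1)(4K+1)}\ge\frac{\|X^*\|^2}{16(K+1)^2}.\qquad\square$$

### Proof of Theorem 12

(a) For the alternating schedule, (10) makes $I_A$ the odd numbers and $I_B$ the even numbers in $[T-1]$, and $T>2K$. By Lemma 14(b), every schedule of length $K$ has $\mathcal V_K\subset\mathcal U_{2K}$. The proofs of the two theorems for length $2K$ use only membership in $\mathcal U_{2K}$ and, where it is assumed, feasibility. Their conclusions therefore apply.

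(b) Take $M$ copies of the instance. That is, replace $A,B$ by $I_M\otimes A$ and $I_M\otimes B$, and replace $C,X^*,\Lambda^*$ by their Kronecker products with $I_M/M$. In Theorem 8, do the same for the starting pair. The optimality conditions continue to hold.

Fix a run of the algorithm. Call a copy *marked* if it contains a row or column index selected at any time during that run. At most $s$ copies are marked.

Let $\mathcal W$ be the space of vectors that are constant on each unmarked copy, and put $\mathcal Z=\operatorname{span}\{w\tilde w^\top:w,\tilde w\in\mathcal W\}$. For each space $\mathcal S$ among $\mathcal A(F)$, $\mathcal U_k$ and $\mathcal U_k^+$, define

$$\mathcal S'=\mathcal Z+\{\text{block diagonal matrices whose unmarked blocks lie in }\mathcal S\}.$$

Since $J\in\mathcal S$, membership in $\mathcal S'$ can be tested block by block. An unmarked diagonal block must lie in $\mathcal S$. Any other block must have equal rows if its row copy is unmarked, and equal columns if its column copy is unmarked. Hence $\mathcal S'$ is a Hadamard space whenever $\mathcal S$ is.

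Each $E(a,b)$ maps constant vectors to constant vectors. The block diagonal matrices above and their transposes therefore preserve $\mathcal W$, so their products with members of $\mathcal Z$ lie in $\mathcal Z$. The space $\mathcal Z$ is itself closed under products and transposition. It follows that Lemma 13 holds for the primed spaces, with multiplication on either side.

All selected matrices $e_ie_i^\top$ lie in $\mathcal Z$. The induction of Lemma 14(a) thus gives $\mathcal V_K\subset\mathcal U_K'$. In particular, at least $M-s$ diagonal blocks of any output lie in $\mathcal U_K$.

The quantities $\|X-X^*\|^2$, $\|\Lambda-\Lambda^*\|^2$ and $\|A(X-X^*)B\|^2$ are sums of nonnegative contributions of the blocks. The estimates in the two preceding proofs apply to each unmarked diagonal block. The reference quantities on the right sides, namely the squared norms in (4) and (6) and the initial gap in (5), are sums of $M$ equal contributions. Adding over the unmarked blocks, and using (13) for the objective, gives the stated factors. □
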